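# Optimal Tensor Completion by Multi-Rank under Every Unitary Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many random entries determine an incoherent $n_1\times n_2\times n_3$ tensor whose frontal slices have ranks $r_1,\dots,r_{n_3}$ after a unitary transformation of the third mode. Song, Ng and Zhang stated that, for any such transformation, minimizing the transformed tensor nuclear norm recovers the tensor from $O(\mu\, n\log(nn_3)\sum_t r_t)$ entries, where $n=\max\{n_1,n_2\}$ and $\mu$ is the incoherence. We show that this statement is false: the program can need a factor of order $n_3/\log n_3$ more entries. We then prove that a different method, a sequence of semidefinite programs on one sample set, attains the stated sample size for every unitary transformation. It needs a weaker incoherence condition, has no dependence on the singular values, and is stable under arbitrary noise. A lower bound for constant multi-ranks, also valid for every unitary transformation, shows that the sample size is optimal up to a universal constant.

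**Keywords:** tensor completion, transformed multi-rank, sample complexity, semidefinite programming

**AMS Subject Classifications:** 15A69, 15A83, 90C22

## 1 Introduction

In tensor completion one sees the entries of $\mathcal Z\in\mathbb C^{n_1\times n_2\times n_3}$ on a random set $\Omega$ of $m$ positions and must reconstruct the rest from a low-rank assumption. The basic question is how large $m$ has to be.

The matrix case $n_3=1$ is now settled. For a $\mu$-incoherent $n\times n$ matrix of rank $r$, Candès and Tao [3] showed that order $\mu rn\log n$ entries are necessary. Chen [4] proved that $O(\mu rn\log^2n)$ entries suffice for nuclear norm minimization, and Ding and Chen [6] reduced this to $O(\mu rn\log n\log(2\mu r))$. Hariri [9] and Yan et al. [21] recently reached the optimal order. Hariri [10] also attained it with a geometrically convergent iteration.

For tensors the answer depends on the notion of rank. We use the transformed tensor singular value decomposition (SVD) [14, 15]. A unitary matrix $\Phi$ is applied to every tube, and the ranks $r_1,\dots,r_{n_3}$ of the resulting frontal slices form the multi-rank. Put
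$$r=\max_t r_t,\qquad R=\sum_t r_t,\qquad n_{(1)}=\max\{n_1,n_2\},\qquad n_{(2)}=\min\{n_1,n_2\}.$$
The number of degrees of freedom is of order $Rn_{(1)}$. The usual estimator minimizes the transformed tensor nuclear norm (TTNN), which is the sum of the nuclear norms of the transformed slices:
$$\min_{\mathcal X}\ \|\mathcal X\|_{\rm TTNN}\quad\text{s.t.}\quad \mathcal X_{ijk}=\mathcal Z_{ijk},\ \ (i,j,k)\in\Omega. \tag{1.1}$$

For the Fourier transform, Zhang and Aeron [22] and Lu et al. [16] gave guarantees for (1.1) in terms of the tubal rank $r$. Ge et al. [7] treat general transformations. For unitary $\Phi$ their bound contains $rn_3$ in place of $R$, a squared logarithm, and the square of
$$\chi=n_3\max_{t,k}|\Phi_{tk}|^2\in[1,n_3].$$
The work closest to ours is by Song, Ng and Zhang [19]. Their Theorem 3.1 states that (1.1) succeeds for every unitary $\Phi$ once $m\ge c\mu Rn_{(1)}\log(n_{(1)}n_3)$. Uniformity in $\Phi$ matters because $\Phi$ is often adapted to the data, and then $\chi$ is not under control.

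**Table 1.** Sample sizes for $n\times n\times n_3$ tensors. In each row, $\mu$ is the incoherence parameter of that paper.

| Reference | Transformation | Method | Order of $m$ |
|---|---|---|---|
| [9, 21] | none ($n_3=1$) | nuclear norm | $\mu rn\log n$ |
| [22] | Fourier | (1.1) | $\mu rn_3\,n\log(nn_3)$, as stated there |
| [16] | Fourier | (1.1) | $\mu rn_3\,n\log^2(nn_3)$ |
| [7] | any unitary | (1.1) | $\chi^2\mu rn_3\,n\log^2(nn_3)$ |
| [19] | any unitary | (1.1) | $\mu Rn\log(nn_3)$, refuted by Proposition 4.1 |
| this paper | any unitary | Algorithm 1 | $\mu Rn\log(nn_3)$ |

We prove that $O(\mu Rn_{(1)}\log(n_{(1)}n_3))$ entries suffice for every unitary $\Phi$, with a universal constant. We also prove that (1.1) cannot achieve this, so the estimator has to change. Compared with [7], our bound removes $\chi^2$ and one logarithm and replaces $rn_3$ by $R$. Compared with the statement in [19], it allows arbitrary noise, and its incoherence parameter can be smaller by a factor $n_3$.

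Section 2 fixes notation. Section 3 gives the algorithm and the recovery theorem. Section 4 contains the counterexample and the lower bound, and Section 5 concludes. The probabilistic lemmas are proved in the appendices.

## 2 Transformed Tensor Singular Value Decomposition

We assume $n_{(1)}n_3\ge2$ and write
$$N=n_1n_2n_3,\qquad L=\log(2N),\qquad \rho=m/N .$$
Then $1\le L\le3\log(n_{(1)}n_3)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle X,Y\rangle=\operatorname{tr}(X^HY)$. For an orthogonal projection $P$ we put $P^\perp=I-P$.

**Definition 2.1** ([14, 19]). Let $\Phi\in\mathbb C^{n_3\times n_3}$ be unitary. The transformed slices of a tensor $\mathcal X$ are the matrices $\hat X^{(t)}=(\sum_k\Phi_{tk}\mathcal X_{ijk})_{i,j}$. The transformed tensor SVD consists of the SVDs of these slices, and the transformed multi-rank is the list of their ranks.

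We identify $\mathcal X$ with the matrix $X=\operatorname{blockdiag}(\hat X^{(1)},\dots,\hat X^{(n_3)})$. This is an isometry onto the space $\mathbb M$ of block diagonal matrices with $n_3$ blocks of size $n_1\times n_2$, and $\|\mathcal X\|_{\rm TTNN}=\|X\|_*$. In Section 3, all square matrices that multiply elements of $\mathbb M$ are block diagonal with matching blocks.

The unit tensor at position $\omega=(i,j,k)$ corresponds to
$$E_\omega=\operatorname{diag}(\Phi_{1k},\dots,\Phi_{n_3k})\otimes e_ie_j^T .$$
These $N$ matrices form an orthonormal basis of $\mathbb M$, and $X_\omega:=\langle E_\omega,X\rangle=\mathcal X_{ijk}$. Moreover
$$\sum_\omega E_\omega E_\omega^H=n_2I,\qquad \sum_\omega E_\omega^HE_\omega=n_1I. \tag{2.1}$$
The sampled semi-inner product and seminorm are
$$\langle X,Y\rangle_\Omega=\frac1\rho\sum_{\omega\in\Omega}\overline{X_\omega}Y_\omega,\qquad \|X\|_\Omega=\langle X,X\rangle_\Omega^{1/2}.$$

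## 3 Main Results

Let $Z\neq0$ be the target, and let $\hat Z^{(t)}=U_t\Sigma_tV_t^H$ be compact SVDs, so that $U_t$ and $V_t$ have exactly $r_t$ columns. Put $P_U=\operatorname{blockdiag}(U_tU_t^H)$ and $P_V=\operatorname{blockdiag}(V_tV_t^H)$.

**Definition 3.1.** The tensor $Z$ is $\mu$-incoherent if, for all $\omega=(i,j,k)$,
$$\begin{aligned}\|P_UE_\omega\|_F^2&=\sum_t|\Phi_{tk}|^2\|U_t^He_i\|^2\le\frac{\mu R}{n_1n_3},\\ \|E_\omega P_V\|_F^2&=\sum_t|\Phi_{tk}|^2\|V_t^He_j\|^2\le\frac{\mu R}{n_2n_3}.\end{aligned} \tag{3.1}$$

Let $T=\{P_UX+YP_V:X,Y\in\mathbb M\}$. We write $\mathcal P_S$ for the Frobenius-orthogonal projection onto a subspace $S$. Then $\mathcal P_TH=P_UH+P_U^\perp HP_V$, and both $\|P_UH\|_F$ and $\|HP_V\|_F$ are at most $\|\mathcal P_TH\|_F$.

Our method searches for the two projections together with the tensor. Fix a confidence parameter $\beta\ge1$ and set
$$\eta=10^{-5},\qquad \delta=\frac{\eta^2}{100},\qquad \alpha=\frac{\rho}{C_*\beta L},$$
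where $C_*$ is a large universal constant determined in the appendices. The candidates for $P_U$ and $P_V$ are
$$\begin{aligned}\mathbb A&=\{0\preceq A\preceq I:\ \langle E_\omega,AE_\omega\rangle\le\alpha\ \ \forall\omega,\quad \|A^{1/2}Y\|_\Omega\le\sqrt2\|Y\|_F\ \ \forall Y\in\mathbb M\},\\ \mathbb B&=\{0\preceq B\preceq I:\ \langle E_\omega,E_\omega B\rangle\le\alpha\ \ \forall\omega,\quad \|YB^{1/2}\|_\Omega\le\sqrt2\|Y\|_F\ \ \forall Y\in\mathbb M\}.\end{aligned}$$

**Algorithm 1.** The input is the observed tensor $M$, of which only the entries in $\Omega$ are used, and a noise bound $\sigma\ge0$.

**Step 0.** Put $X_0=0$ and $\varepsilon_s=\max\{7\cdot2^{-s}(\|M\|_\Omega+\sigma),\ \sigma/\delta\}$. For $s=0,1,\dots$, run Steps 1–4 with $X=X_s$ and $\varepsilon=\varepsilon_s$.

**Step 1.** Find $W\in\mathbb M$, $A\in\mathbb A$ and $B\in\mathbb B$ such that $\|W-X\|_F\le\varepsilon$, $\|W-M\|_\Omega\le\delta\varepsilon$, and
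$$W=AX+A^{1/2}G_1=XB+G_2B^{1/2}\quad\text{for some }G_1,G_2\in\mathbb M\text{ with }\|G_1\|_F,\|G_2\|_F\le\varepsilon. \tag{3.2}$$

**Step 2.** Let $P$ be the spectral projection of $A$ for $[\eta^2,1]$, and $Q$ that of $B$ for $[\eta^4,1]$. On $S=\{PYQ:Y\in\mathbb M\}$, diagonalize $\langle\cdot,\cdot\rangle_\Omega$ in a Frobenius-orthonormal basis. Let $S_0$ be spanned by the eigenvectors with eigenvalue at most $200^{-2}$, and $S_1$ by the others.

**Step 3.** Put $\widetilde X=\mathcal P_{S_0}X+X_{\rm ls}$, where $X_{\rm ls}$ minimizes $\|Y-M\|_\Omega$ over $Y\in S_1$.

**Step 4.** Find a matrix $\Pi$ and an element $\widetilde f\in S_0$ such that
$$\|\Pi\|\le1,\qquad \|\Pi Y\|_F\le\tfrac1{20}\|Y\|_F\ \ \forall Y\in S_0,\qquad \|\widetilde f\|_F\le\varepsilon,\qquad \|(I-\Pi)\widetilde X-\widetilde f\|_F\le\tfrac{\varepsilon}{10}.$$
Set $X_{s+1}=\Pi\widetilde X$.

Steps 1 and 4 are semidefinite feasibility problems of size polynomial in $N$. Indeed, the last condition in $\mathbb A$ says that the Gram matrix $(\langle E_\omega,AE_{\omega'}\rangle)_{\omega,\omega'\in\Omega}$ is at most $2\rho I$. By a Schur complement, the first representation in (3.2) exists exactly when some $K$ satisfies
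$$\begin{pmatrix}A&W-AX\\(W-AX)^H&K\end{pmatrix}\succeq0,\qquad \operatorname{tr}K\le\varepsilon^2 .$$
The conditions on $B$ are analogous. Step 4 bounds spectral and Frobenius norms of affine functions of $(\Pi,\widetilde f)$. We regard these programs and the eigendecompositions as solved exactly, and do not study bit complexity. The algorithm needs neither $\mu$ nor the ranks.

**Theorem 3.1.** *There are universal constants $c_0,c_1$ with the following property. Let $\Phi$ be any unitary matrix, let $Z$ be $\mu$-incoherent, and let $\Omega$ be a uniformly random set of $m$ positions, where*
$$m\ge c_0\,\beta\,\mu\Big(\sum_{t=1}^{n_3}r_t\Big)n_{(1)}\log(n_{(1)}n_3). \tag{3.3}$$
*With probability at least $1-(n_{(1)}n_3)^{-\beta}$, the following holds for all $M$ and $\sigma$ with $\|M-Z\|_\Omega\le\sigma$. Every program in Algorithm 1 is feasible, and for any choice of feasible points,*
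$$\|X_s-Z\|_F\le10\cdot2^{-s}\|Z\|_F+c_1\sigma\qquad(s\ge0).$$
*In particular, with exact data and $\sigma=0$ the iterates converge geometrically to $Z$.*

Let us compare the hypothesis with that of [19]. There, (3.1) is imposed after each $U_t$ and $V_t$ has been completed to $r$ orthonormal columns. That condition implies ours with the same $\mu$. Summing it over $i$ and $k$ gives $\mu R\ge rn_3$, so with that convention the bound never falls below the tubal-rank order. Definition 3.1 has no such restriction. For example, take the unitary Fourier matrix and a single nonzero transformed slice, with all entries equal. Then $\mu=R=1$, and (3.3) asks for only $O(n_{(1)}\log(n_{(1)}n_3))$ entries.

From now on we assume (3.3) with $c_0=3C_*$. Then $\alpha\ge\mu R/(n_{(2)}n_3)$, so
$$\|P_UE_\omega\|_F^2\le\alpha,\qquad \|E_\omega P_V\|_F^2\le\alpha,\qquad \|\mathcal P_TE_\omega\|_F^2\le2\alpha. \tag{3.4}$$

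The analysis uses weighted nuclear norms. For nonnegative weights $\lambda=(\lambda_\omega)$ put
$$D_\lambda=\sum_\omega\lambda_\omega E_\omega E_\omega^H,\qquad D'_\lambda=\sum_\omega\lambda_\omega E_\omega^HE_\omega .$$
With both maxima taken over $\sum_\omega\lambda_\omega\le1/\alpha$, define
$$\|F\|_{\rm c}=\max_\lambda\|D_\lambda^{1/2}F\|_*,\qquad \|F\|_{\rm r}=\max_\lambda\|F(D'_\lambda)^{1/2}\|_*,\qquad \|F\|_\sharp=\|F\|_F+\|F\|_{\rm c}+\|F\|_{\rm r}.$$

**Proposition 3.2.** *If $A\in\mathbb A$, $B\in\mathbb B$ and $Y\in\mathbb M$, then $\|A^{1/2}Y\|_{\rm c}\le\|Y\|_F$ and $\|YB^{1/2}\|_{\rm r}\le\|Y\|_F$.*

*Proof.* We have $\|D_\lambda^{1/2}A^{1/2}Y\|_*\le\|D_\lambda^{1/2}A^{1/2}\|_F\|Y\|_F$, and $\|D_\lambda^{1/2}A^{1/2}\|_F^2=\sum_\omega\lambda_\omega\langle E_\omega,AE_\omega\rangle\le1$. The second bound is symmetric. ∎

The next two lemmas concern the Bernoulli model $\Omega\sim{\rm Ber}(\rho)$, in which positions are included independently with probability $\rho$.

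**Lemma 3.3.** *With probability at least $1-e^{-3\beta L}$,*
$$\|H\|_\Omega\le\sqrt2\,\|H\|_F\quad\text{for all }H\in T. \tag{3.5}$$

**Lemma 3.4.** *With probability at least $1-e^{-3\beta L}$,*
$$\|\mathcal P_TH\|_F\le6\|H\|_\Omega+\delta\big(\|H\|_F+\|F\|_\sharp\big)\quad\text{for all }H,F\in\mathbb M\text{ with }H-F\in T. \tag{3.6}$$

Lemma 3.4 is the main estimate. A dual certificate controls the correlation of $H$ with one fixed element of $T$. The lemma controls all elements of $T$ at once and still costs a single logarithm, which lets us reuse $\Omega$ in every round.

The lemma bounds only the component of the error in $T$. Steps 2–4 remove the rest, by locating the poorly sampled directions $S_0$ and using the fact that they are almost orthogonal to $T$. Iterations that shrink the Frobenius error while keeping the singular spaces incoherent have been used for matrices by Kelner et al. [13].

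**Proof of Theorem 3.1.** Under ${\rm Ber}(\rho)$ the most likely value of $|\Omega|$ is $m$, so it has probability at least $1/(N+1)$. Conditioned on this value, $\Omega$ is uniform. Hence in the uniform model (3.5) and (3.6) hold except with probability
$$2(N+1)(2N)^{-3\beta}\le(2N)^{-\beta}\le(n_{(1)}n_3)^{-\beta}.$$
Fix such an $\Omega$. By (3.4) and (3.5), $P_U\in\mathbb A$ and $P_V\in\mathbb B$.

We claim that if $\|X-Z\|_F\le\varepsilon$ and $\sigma\le\delta\varepsilon$, then the round is feasible and its output is within $\varepsilon/2$ of $Z$.

*Step 1.* The choice $W=Z$, $A=P_U$, $B=P_V$, $G_1=G_2=Z-X$ is feasible. For an arbitrary feasible point put $H=W-Z$ and $F=P_U^\perp HP_V^\perp$. Then $H-F\in T$, $\|H\|_F\le2\varepsilon$ and $\|H\|_\Omega\le2\delta\varepsilon$. Since $ZP_V^\perp=0$, (3.2) gives
$$F=HP_V^\perp-P_UHP_V^\perp=A^{1/2}\big(A^{1/2}(X-Z)+G_1\big)P_V^\perp-P_UHP_V^\perp .$$
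Proposition 3.2, applied to $A$ and to $P_U$, yields $\|F\|_{\rm c}\le4\varepsilon$. Symmetrically $\|F\|_{\rm r}\le4\varepsilon$, so $\|F\|_\sharp\le10\varepsilon$. By (3.6),
$$\|\mathcal P_TH\|_F\le24\delta\varepsilon\le\eta^2\varepsilon. \tag{3.7}$$

*Step 2.* From $(I-A)X=X-W+A^{1/2}G_1$ we get $\|(I-A)X\|_F\le2\varepsilon$. The eigenvalues of $A$ on the range of $P^\perp$ are below $\eta^2$, so
$$\|P^\perp W\|_F\le\|P^\perp AX\|_F+\|P^\perp A^{1/2}G_1\|_F\le\frac{2\eta^2\varepsilon}{1-\eta^2}+\eta\varepsilon\le2\eta\varepsilon .$$
In the same way $\|WQ^\perp\|_F\le2\eta^2\varepsilon$. Since $Z=(W-H)P_V=P_U(W-H)$, (3.7) gives
$$\|P^\perp Z\|_F\le3\eta\varepsilon,\qquad \|ZQ^\perp\|_F\le3\eta^2\varepsilon .$$

Every matrix $PY$ can be written as $A^{1/2}Y'$ with $\|Y'\|_F\le\eta^{-1}\|Y\|_F$. Likewise $YQ=Y''B^{1/2}$ with $\|Y''\|_F\le\eta^{-2}\|Y\|_F$. Consider
$$Z-\mathcal P_SZ=Z-PZQ=P^\perp Z+P(ZQ^\perp).$$
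The first term on the right equals $P^\perp ZP_V$ and so lies in $T$. Apply (3.5) to it, and the definition of $\mathbb A$ to the second term. This gives
$$\|Z-\mathcal P_SZ\|_F\le4\eta\varepsilon,\qquad \|Z-\mathcal P_SZ\|_\Omega\le\sqrt2\,(3\eta\varepsilon+\eta^{-1}\cdot3\eta^2\varepsilon)=6\sqrt2\,\eta\varepsilon. \tag{3.8}$$

For $Y\in S$, the same factorizations and Proposition 3.2 give $\|Y\|_\sharp\le(1+\eta^{-1}+\eta^{-2})\|Y\|_F$. Taking $H=F=Y$ in (3.6), we obtain
$$\|\mathcal P_TY\|_F\le\Big(\frac6{200}+\delta(2+\eta^{-1}+\eta^{-2})\Big)\|Y\|_F\le\frac1{20}\|Y\|_F\qquad(Y\in S_0). \tag{3.9}$$

*Step 3.* The map $M\mapsto X_{\rm ls}$ is the orthogonal projection onto $S_1$ for $\langle\cdot,\cdot\rangle_\Omega$. Because $S_0$ and $S_1$ are orthogonal for this form, the map sends $\mathcal P_SZ$ to $\mathcal P_{S_1}Z$. On $S_1$ we have $\|\cdot\|_F\le200\|\cdot\|_\Omega$. Thus (3.8) and $\sigma\le\delta\varepsilon$ imply
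$$\|X_{\rm ls}-\mathcal P_{S_1}Z\|_F\le200\,\|M-\mathcal P_SZ\|_\Omega\le1800\,\eta\varepsilon .$$
Put $f=\mathcal P_{S_0}(X-Z)$ and $e=(X_{\rm ls}-\mathcal P_{S_1}Z)-(Z-\mathcal P_SZ)$. Then
$$\widetilde X=Z+f+e,\qquad f\in S_0,\qquad \|f\|_F\le\varepsilon,\qquad \|e\|_F\le1804\,\eta\varepsilon\le\varepsilon/20 .$$

*Step 4.* The pair $(\Pi,\widetilde f)=(P_U,f)$ is feasible by (3.9), since $P_U^\perp\widetilde X-f=P_U^\perp e-P_Uf$. For an arbitrary feasible pair,
$$\|\Pi\widetilde X-\Pi Z\|_F\le\|\Pi f\|_F+\|e\|_F\le\varepsilon/10 .$$
Using $Z=ZP_V$, write
$$(I-\Pi)Z=\big((I-\Pi)\widetilde X-\widetilde f\big)P_V+\widetilde fP_V-(I-\Pi)(fP_V+eP_V).$$
By the constraints and (3.9), the three terms have Frobenius norms at most $\varepsilon/10$, $\varepsilon/20$ and $\varepsilon/5$. Therefore $\|\Pi\widetilde X-Z\|_F\le9\varepsilon/20$, which proves the claim.

Finally, (3.6) with $H=Z$ and $F=0$ gives $\|Z\|_F\le7\|Z\|_\Omega\le\varepsilon_0$. Since $\sigma\le\delta\varepsilon_s$ and $\varepsilon_s/2\le\varepsilon_{s+1}$, induction gives $\|X_s-Z\|_F\le\varepsilon_s$ for all $s$. By (3.5), $7(\|M\|_\Omega+\sigma)\le10\|Z\|_F+14\sigma$. The theorem follows with $c_1=1/\delta$. ∎

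## 4 Sharpness Results

In this section $n_1=n_2=n$, and $\Omega$ is a uniformly random set of $m$ positions.

### 4.1 Failure of the transformed tensor nuclear norm

**Proposition 4.1.** *Let $n_3\ge2$ and $n\ge n_3^2$. There are a real orthogonal $\Phi$ and a $1$-incoherent tensor $\mathcal Z$ of multi-rank $(1,\dots,1)$ such that*
$$\mathbb P\{\mathcal Z\text{ is a minimizer of }(1.1)\}\le4\sqrt{m/(nn_3^2)} .$$

*Proof.* Let $v=(n_3-1)^{-1/2}(0,1,\dots,1)^T$. Define
$$\Phi e_1=(e_1+v)/\sqrt2,\qquad \Phi v=(e_1-v)/\sqrt2,$$
and let $\Phi$ be the identity on $\{e_1,v\}^\perp$. Let every tube of $\mathcal Z$ equal $e_1/n$. Then $\hat Z^{(t)}=\Phi_{t1}\mathbf 1\mathbf 1^T/n$ with $\Phi_{t1}>0$. So every $r_t$ equals $1$, (3.1) holds with $\mu=1$, and
$$\|\mathcal Z\|_{\rm TTNN}=(1+\sqrt{n_3-1})/\sqrt2\ge\sqrt{n_3/2}.$$

Let $v_{ij}$ be $v$ with its $k$-th entry set to zero whenever $(i,j,k)\notin\Omega$. If $(i,j,1)\in\Omega$, let the $(i,j)$ tubes of $\mathcal X'$ and $\mathcal X''$ be $(e_1+v)/n$ and $v_{ij}/n$. Otherwise let both tubes vanish. Then $\mathcal X'-\mathcal X''$ agrees with $\mathcal Z$ on $\Omega$.

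We have $\mathbb E\|\mathcal X'\|_F^2=2\rho$. Two distinct positions are both sampled with probability at most $\rho^2$, so $\mathbb E\|\mathcal X''\|_F^2\le\rho^2$. Since $\Phi(e_1+v)=\sqrt2e_1$, only one transformed slice of $\mathcal X'$ can be nonzero. The inequality $\|X\|_*\le\sqrt{\operatorname{rank}X}\,\|X\|_F$ gives
$$\mathbb E\|\mathcal X'-\mathcal X''\|_{\rm TTNN}\le\sqrt{2\rho n}+\rho\sqrt{nn_3}.$$
Put $\theta=m/(nn_3^2)=\rho n/n_3$. We may assume $\theta\le1$. By Markov's inequality, $\mathcal Z$ is a minimizer with probability at most
$$2\sqrt{\rho n/n_3}+\rho\sqrt{2n}\le2\sqrt\theta+\sqrt2\,\theta\le4\sqrt\theta .\qquad∎$$

Take $n=n_3^2\to\infty$. For any fixed $c$, program (1.1) with $m=\lceil c\,\mu Rn\log(nn_3)\rceil$ succeeds with probability tending to zero. This contradicts [19, Theorem 3.1]. All the $r_t$ are equal here, so the two incoherence conventions coincide.

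The example also locates a faulty step. The proof in [19] bounds the entries of the tensor with transformed slices $U_tV_t^H$ by $\mu R/(nn_3)=1/n$, whereas here they reach $\sqrt{n_3/2}/n$. On this family (1.1) needs at least order $n_3^4$ entries, and Algorithm 1 needs $O(n_3^3\log n_3)$.

### 4.2 A lower bound for every transformation

The next argument adapts the missed-row construction of [3].

**Proposition 4.2.** *Let $\Phi$ be any unitary matrix. Let $r,\ell$ be positive integers with $r\ell\le n$, and put $\mu=2n/(r\ell)$ and $R=rn_3$. Suppose that*
$$m\le\min\{N/2,\ \tfrac18\mu Rn\log(nn_3)\}.$$
*For every measurable, possibly randomized estimator, there is a $\mu$-incoherent tensor of multi-rank $(r,\dots,r)$ that it recovers with probability at most $(N+1)e^{-\sqrt{nn_3}}$.*

*Proof.* Choose disjoint sets $I_1,\dots,I_r\subset\{1,\dots,n\}$ of size $\ell$, and let the columns of $U$ be their normalized indicators. Start from the tensor whose transformed slices all equal $UU^T$. On each of the $rnn_3$ disjoint cells $I_a\times\{j\}\times\{k\}$, add an independent constant drawn uniformly from a small interval around zero.

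If the interval is small enough, every transformed slice still has the same range as $U$. Thus $\|U_t^He_i\|^2\le1/\ell$, and by continuity $\|V_t^He_j\|^2\le2/\ell$. Since $2/\ell=\mu R/(nn_3)$, condition (3.1) holds.

If $\Omega$ misses a cell, its constant is independent of the data, and exact recovery has probability zero. The hypothesis gives $\rho\le1/2$ and $\rho\ell\le\frac14\log(nn_3)$. Under ${\rm Ber}(\rho)$ the cells are therefore missed independently, each with probability
$$(1-\rho)^\ell\ge e^{-2\rho\ell}\ge(nn_3)^{-1/2}.$$
All cells are hit with probability at most $e^{-\sqrt{nn_3}}$. Conditioning on $|\Omega|=m$ costs a factor at most $N+1$. This bounds the average success probability, and hence the success probability for some fixed tensor. ∎

## 5 Concluding Remarks

The sample size $\mu Rn_{(1)}\log(n_{(1)}n_3)$ is attainable under every unitary transformation, although not by (1.1). It is of optimal order on the classes in Proposition 4.2. We have not optimized the constants, which are very large, and Algorithm 1 is not proposed as a practical solver.

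The proof of Theorem 3.1 uses only (3.4) and the fact that the $E_\omega$ form an orthonormal basis of $\mathbb M$, which already implies (2.1). It therefore covers higher-order tensors with a unitary transformation of the modes beyond the second. It also covers matrix recovery from coefficients in an arbitrary orthonormal basis, without the additional condition on the sign matrix or on the norms of the basis elements that Gross [8] imposes. We do not know whether a single convex program attains (3.3) for all $\Phi$.

## Appendix A. Auxiliary Results and Proof of Lemma 3.3

We use two published facts.

**Lemma A.1** ([20, Theorem 1.1 and Corollary 3.3]).

*(i) Let $K_i$ be independent positive semidefinite $d\times d$ matrices with $\|K_i\|\le\kappa$ and $\|\sum_i\mathbb EK_i\|=\rho$. Then $\mathbb P\{\|\sum_iK_i\|\ge2\rho\}\le d(e/4)^{\rho/\kappa}$.*

*(ii) For a fixed Hermitian $H$ and a random Hermitian $K$, $\ \mathbb E\operatorname{tr}e^{H+K}\le\operatorname{tr}\exp(H+\log\mathbb Ee^K)$.*

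The next lemma is a self-normalized inequality of a known type; see [5, 12].

**Lemma A.2.** *Let $\Delta_s$ be a finite sequence of Hermitian $d\times d$ martingale differences on a finite probability space. Put $V=\sum_s(\Delta_s^2+\mathbb E_{s-1}\Delta_s^2)$, where $\mathbb E_{s-1}$ is the conditional expectation given the past. For $\theta,u>0$, with probability at least $1-de^{-u}$,*
$$\sum_s\Delta_s\preceq\frac\theta2V+\frac u\theta I .$$

*Proof.* For real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. For $x\ge0$ this follows from $x-x^2/2\le\log(1+x)$, and for $x\le0$ from $e^x\le1+x+x^2/2$. Together with $\log K\preceq K-I$, it gives
$$\log\mathbb E_{s-1}\exp\big(\theta\Delta_s-\tfrac{\theta^2}2\Delta_s^2\big)\preceq\tfrac{\theta^2}2\,\mathbb E_{s-1}\Delta_s^2 .$$
Apply Lemma A.1(ii) conditionally, one step at a time, and use monotonicity of the trace exponential. This yields $\mathbb E\operatorname{tr}\exp(\theta\sum_s\Delta_s-\theta^2V/2)\le d$. Markov's inequality finishes the proof. ∎

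Write $\mathscr D(Y)=\begin{pmatrix}0&Y\\Y^H&0\end{pmatrix}$. The simultaneous factorization in the next proof is an idea from the operator space Grothendieck theorem of Pisier and Shlyakhtenko [18].

**Lemma A.3.** *Let $D,D'$ be positive definite and $\Lambda=\operatorname{diag}(D,D')$. Suppose that $z^H\mathscr D(Y)z\le2\gamma\|z\|\,(z^H\Lambda z)^{1/2}$ for all vectors $z$. Then for every $F$,*
$$|\langle Y,F\rangle|\le\gamma\big(\|D^{1/2}F\|_*+\|FD'^{1/2}\|_*\big).$$

*Proof.* For nonzero vectors $x,y$ take $z=(sx,y/s)$ with
$$s^4=\frac{\|y\|\,\|D'^{1/2}y\|}{\|x\|\,\|D^{1/2}x\|}.$$
Then $\|z\|^2\,z^H\Lambda z=(\|D^{1/2}x\|\|y\|+\|x\|\|D'^{1/2}y\|)^2$. After adjusting the phase of $x$, the hypothesis gives
$$|x^HYy|\le\gamma\big(\|D^{1/2}x\|\|y\|+\|x\|\|D'^{1/2}y\|\big). \tag{A.1}$$

The compact SVDs of $D^{1/2}F$ and $FD'^{1/2}$ give factorizations $F=A_1B_1^H=A_2B_2^H$, with factors of full column rank, such that
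$$\|D^{1/2}A_1\|_F\|B_1\|_F=\|D^{1/2}F\|_*,\qquad \|A_2\|_F\|D'^{1/2}B_2\|_F=\|FD'^{1/2}\|_* .$$
There is an invertible $K$ with $A_2=A_1K$ and $B_2=B_1K^{-H}$. Multiplying both factors of a pair on the right by the same unitary matrix preserves the factorization and the displayed norms. By the SVD of $K$ we may therefore assume that $K$ is diagonal, with entries $k_l>0$.

Let $x_l,y_l$ be the columns of $A_1,B_1$. Then $F=\sum_lx_ly_l^H$, and the columns of $A_2,B_2$ are $k_lx_l$ and $y_l/k_l$. Cauchy–Schwarz gives
$$\sum_l\|D^{1/2}x_l\|\|y_l\|\le\|D^{1/2}F\|_*,\qquad \sum_l\|x_l\|\|D'^{1/2}y_l\|\le\|FD'^{1/2}\|_* .$$
Summing (A.1) over $l$ proves the lemma. ∎

**Proof of Lemma 3.3.** Apply Lemma A.1(i) to the operators
$$H\mapsto\mathbf 1_{\omega\in\Omega}\,\langle\mathcal P_TE_\omega,H\rangle\,\mathcal P_TE_\omega .$$
Their norms are at most $2\alpha$ by (3.4), and their expectations sum to $\rho\mathcal P_T$. So (3.5) fails with probability at most
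$$N(e/4)^{\rho/(2\alpha)}\le Ne^{-C_*\beta L/6}\le e^{-3\beta L},$$
provided $C_*\ge24$. ∎

## Appendix B. Proof of Lemma 3.4

We condition on failure and describe a violating direction from coarse to fine precision. Its large coordinates are located by a short description, so their sampling indicators are still nearly unbiased at that stage. This lets us build a martingale certificate for a direction that depends on $\Omega$.

Approximating coordinates at several scales is an idea from work on the restricted isometry property [1, 11]; see [2] for a recent approach by entropic descent. Conditioning on an event and applying the chain rule for relative entropy follows Marton [17].

The case $\rho=1$ is trivial, so let $\rho<1$. Suppose that the set $\mathfrak F$ of samples violating (3.6) has probability greater than $e^{-3\beta L}$. For each $\Omega\in\mathfrak F$ fix a violating pair $(H,F)$ and put
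$$G=\mathcal P_TH/\|\mathcal P_TH\|_F .$$
All expectations below are taken under $\mathbb Q=\mathbb P(\,\cdot\mid\mathfrak F)$. Write
$$b_\omega=\mathbf 1_{\omega\in\Omega},\qquad \kappa=2\alpha,\qquad \nu=\delta/6,\qquad \zeta=\sqrt{\alpha\beta L/\rho}=C_*^{-1/2}.$$

**1. Encoding the direction.** Let $\tau_j=2^{-j}\sqrt\kappa$, and fix $J\ge1$ with $(1+1/\nu)\tau_J\le\nu/\sqrt N$. We construct $G^{(j)}\in T$ such that
$$\max_\omega|G_\omega-G^{(j)}_\omega|\le\tau_j\qquad(0\le j\le J). \tag{B.1}$$
By (3.4), we can take $G^{(0)}=0$.

At level $j\ge1$ start from $G'=G^{(j-1)}$. While some $\omega$ has $|G_\omega-G'_\omega|>\tau_j$, choose such an $\omega$ and a phase $\varphi\in\{\pm1,\pm\mathrm i\}$ with $\operatorname{Re}\big(\bar\varphi(G_\omega-G'_\omega)\big)\ge\tau_j/\sqrt2$. Ties are broken by a fixed rule. Then make the greedy Kaczmarz update
$$G'\leftarrow G'+\frac{\tau_j\varphi}{\sqrt2\,\kappa}\,\mathcal P_TE_\omega .$$
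Since $G-G'\in T$, each update lowers $\|G-G'\|_F^2$ by at least $\tau_j^2/\kappa-\tau_j^2/(2\kappa)=\tau_j^2/(2\kappa)$. The loop therefore stops, after $h_j$ updates, and its result is $G^{(j)}$.

The total decrease is at most $1$, so $\sum_j\tau_j^2h_j\le2\kappa$. Also $\sum_{j\ge1}\tau_j^2=\kappa/3$. Hence
$$\sum_{j=1}^J\tau_j^2\sum_{l=1}^j(h_l+1)\le\frac43\sum_{l=1}^J\tau_l^2(h_l+1)\le4\kappa. \tag{B.2}$$

Let the word $w_j$ list the pairs $(\omega,\varphi)$ used at level $j$, followed by a stop symbol. It has $h_j+1$ letters from an alphabet of size $4N+1\le e^{2L}$. Because $T$ is not random, $w_1,\dots,w_j$ determine $G^{(j)}$.

Let $\Gamma_j$ be the set of $\omega$ for which $j$ is the first level with $|G^{(j)}_\omega|\ge\tau_j/\nu$. Put $a_\omega=G_\omega^{(j)}$ for $\omega\in\Gamma_j$, and $a_\omega=0$ outside $\Gamma=\Gamma_1\cup\dots\cup\Gamma_J$. By (B.1) and the minimality of $j$,
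$$|a_\omega|\le\tau_{j-1}/\nu+\tau_{j-1}+\tau_j\le4\tau_j/\nu\qquad(\omega\in\Gamma_j). \tag{B.3}$$
On $\Gamma$ we have $|G_\omega-a_\omega|\le\nu|a_\omega|$, and hence $|a_\omega|\le2|G_\omega|$. Off $\Gamma$ we have $|G_\omega|\le\nu/\sqrt N$. So $\widetilde G=\sum_\omega a_\omega E_\omega$ satisfies
$$\sum_\omega|a_\omega|^2\le4,\qquad \|G-\widetilde G\|_F\le3\nu. \tag{B.4}$$

**2. An entropy bound.** For $j=1,\dots,J$, reveal first $w_j$ and then the bits $b_\omega$, $\omega\in\Gamma_j$, in lexicographic order. No bit is revealed twice. Just before $b_\omega$ is revealed, both $\omega$ and $a_\omega$ are known. Let $q_\omega$ be the $\mathbb Q$-probability that $b_\omega=1$, given everything revealed up to that moment.

Write $\pi_q(1)=q$ and $\pi_q(0)=1-q$, and let ${\rm kl}(q)$ be the relative entropy of $\pi_q$ with respect to $\pi_\rho$. Fix a history $\mathfrak h$ through level $j$ with positive probability. It fixes the set $\Gamma_{\le j}=\Gamma_1\cup\dots\cup\Gamma_j$ and the bits on it. The chain rule and independence under $\mathbb P$ give
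$$\prod_{l\le j}\mathbb Q(w_l\mid\text{past})\prod_{\omega\in\Gamma_{\le j}}\pi_{q_\omega}(b_\omega)=\mathbb Q(\mathfrak h)\le e^{3\beta L}\prod_{\omega\in\Gamma_{\le j}}\pi_\rho(b_\omega).$$
The possible words form a prefix-free set. By the inequalities of Kraft and Gibbs,
$$\mathbb E\log\frac1{\mathbb Q(w_l\mid\text{past})}\le2L\,\mathbb E(h_l+1).$$
Taking logarithms and expectations in the bound for $\mathbb Q(\mathfrak h)$, we find
$$\mathbb E\sum_{\omega\in\Gamma_{\le j}}{\rm kl}(q_\omega)\le3\beta L+2L\,\mathbb E\sum_{l\le j}(h_l+1).$$
As ${\rm kl}\ge0$, the same bound holds for the sum over $\Gamma_j$. Multiply it by $16\tau_j^2/\nu^2$ and sum over $j$. By (B.2) and (B.3),
$$\mathbb E\sum_{\omega\in\Gamma}|a_\omega|^2\,{\rm kl}(q_\omega)\le\frac{16}{\nu^2}(\kappa\beta L+8\kappa L)\le\frac{288\,\alpha\beta L}{\nu^2}. \tag{B.5}$$

**3. The certificate.** For $\omega\in\Gamma$ put
$$p_\omega=\max\{\rho,q_\omega\},\qquad \xi_\omega=\frac{b_\omega-q_\omega}{p_\omega},\qquad v_\omega=\frac{q_\omega(1-q_\omega)}{p_\omega^2}\le\frac1\rho .$$
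Set $\xi_\omega=v_\omega=0$ off $\Gamma$. Then $\widetilde G=G_{\rm obs}-Y+G_{\rm bias}$, where
$$G_{\rm obs}=\sum_{\omega\in\Gamma}\frac{a_\omega b_\omega}{p_\omega}E_\omega,\qquad Y=\sum_{\omega\in\Gamma}a_\omega\xi_\omega E_\omega,\qquad G_{\rm bias}=\sum_{\omega\in\Gamma}a_\omega\Big(1-\frac{q_\omega}\rho\Big)_+E_\omega .$$
The coefficients of $G_{\rm obs}$ vanish off $\Omega$.

List the terms of $Y$ in the order in which the bits are revealed, and pad the list with zeros to length $N$. The past of the $s$-th term is everything revealed before the $s$-th bit, or the whole history if there is no such bit. The terms are then martingale differences, and $v_\omega$ is the conditional variance of $\xi_\omega$. Define
$$\lambda_\omega=|a_\omega|^2(\xi_\omega^2+v_\omega)+\frac1{\rho N}.$$
From (B.4), (3.4), the bound $q_\omega/p_\omega^2\le1/\rho$ and the orthogonality of martingale differences,
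$$\mathbb E\|G_{\rm obs}\|_F^2\le\frac4\rho,\qquad \mathbb E\|\mathcal P_TY\|_F^2\le\frac{8\alpha}\rho\le8\zeta^2,\qquad \mathbb E\sum_\omega\lambda_\omega\le\frac9\rho .$$
On $(0,\rho]$ we have ${\rm kl}''\ge1/\rho$, so $(1-q/\rho)_+^2\le2\,{\rm kl}(q)/\rho$. Thus (B.5) gives $\mathbb E\|G_{\rm bias}\|_F^2\le576\zeta^2/\nu^2$.

Apply Markov's inequality four times, each time with factor $8$. With $\mathbb Q$-probability at least $1/2$,
$$\|G_{\rm obs}\|_F\le\frac6{\sqrt\rho},\qquad \|\mathcal P_TY\|_F\le8\zeta,\qquad \sum_\omega\lambda_\omega\le\frac{72}\rho,\qquad \|G_{\rm bias}\|_F\le\frac{68\zeta}\nu. \tag{B.6}$$

**4. The martingale term.** Put $\Lambda=\operatorname{diag}(D_\lambda,D'_\lambda)$ and $u=5L$. Apply Lemma A.2 to the differences $\mathscr D(a_\omega\xi_\omega E_\omega)$. Their dimension is at most $2N$, and their matrix $V$ satisfies $V\preceq\Lambda$. Use the values
$$\theta=2^l\sqrt{u\rho/72},\qquad l=0,1,\dots,\lfloor\log_2\sqrt{72N}\rfloor ,$$
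of which there are at most $3N$. Except with probability $6N^2e^{-u}<1/8$, all of them satisfy
$$\mathscr D(Y)\preceq\frac\theta2\Lambda+\frac u\theta I. \tag{B.7}$$
So some $\Omega\in\mathfrak F$ satisfies both (B.6) and (B.7). Fix it.

By (2.1), $\|E_\omega\|\le1$ and (B.6),
$$\frac1{\rho N}I\preceq\Lambda\preceq\frac{72}\rho I .$$
For $z\ne0$ the number $\theta_z=(u\|z\|^2/z^H\Lambda z)^{1/2}$ therefore lies in $[\sqrt{u\rho/72},\sqrt{u\rho N}]$, and one of our values $\theta$ lies in $(\theta_z/2,\theta_z]$. With this value, (B.7) gives
$$z^H\mathscr D(Y)z\le\tfrac52\sqrt u\,\|z\|\,(z^H\Lambda z)^{1/2}.$$
Lemma A.3 and the definitions of the weighted norms now yield
$$|\langle Y,F\rangle|\le\frac54\Big(u\alpha\sum_\omega\lambda_\omega\Big)^{1/2}\big(\|F\|_{\rm c}+\|F\|_{\rm r}\big)\le24\zeta\big(\|F\|_{\rm c}+\|F\|_{\rm r}\big).$$
Since $H-F\in T$, (B.6) also gives
$$|\langle Y,H-F\rangle|\le8\zeta\big(\|H\|_F+\|F\|_F\big).$$

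**5. Conclusion.** Combining these two bounds with (B.4) and (B.6),
$$\begin{aligned}\|\mathcal P_TH\|_F=\langle G,H\rangle&\le|\langle G_{\rm obs},H\rangle|+|\langle Y,H\rangle|+\big(\|G_{\rm bias}\|_F+\|G-\widetilde G\|_F\big)\|H\|_F\\&\le6\|H\|_\Omega+\Big(3\nu+\frac{68\zeta}\nu+24\zeta\Big)\big(\|H\|_F+\|F\|_\sharp\big).\end{aligned}$$
Here $3\nu=\delta/2$. Choose $C_*\ge24$ so large that $(68/\nu+24)\,C_*^{-1/2}\le\delta/2$. Then $(H,F)$ satisfies (3.6), contrary to its choice. Hence $\mathbb P(\mathfrak F)\le e^{-3\beta L}$. ∎
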